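\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newtheorem*{Prop}{Proposition}

\title{A short proof of the thermodynamic bound\\ in the binary Glosten-Milgrom model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the Glosten-Milgrom market with an asset worth $0$ or $1$, a constant
fraction of informed traders, and noise traders who toss fair coins. Touzo,
Marsili and Zagier proved that the informed traders gain, on average, at most
the market temperature times the entropy of the asset value. We give a short
proof in two steps: {\em i)} the expected gain from a trade is proportional to
the expected hyperbolic sine of the information that the trade reveals, and
{\em ii)} because $\sinh$ is odd, price moves that are later reversed cancel.
The only estimate left is that $\sinh$ lies below its chord. The same argument
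gives a lower bound, which shows that the inequality is asymptotically sharp at
high temperature, uniformly in the prior.
\end{abstract}

A trader who profits from private information also gives it away, since his
orders move the price. The Glosten-Milgrom (GM) model~\cite{GM} is simple
enough for the rate of exchange between profit and information to be computed.
In its binary version, an asset has a value $Y\in\{0,1\}$ that is known to a
fraction $\nu$ of the traders, while the others buy or sell by tossing a fair
coin. By comparing this market with a Szil\'ard engine, Touzo, Marsili and
Zagier~\cite{TMZ} were led to the temperature
\begin{equation}\label{T}
T=\Bigl(\frac{1+\nu}{2}\log\frac{1+\nu}{1-\nu}\Bigr)^{-1}.
\end{equation}
Their main result bounds the total gain $G$ of the informed traders in terms of
the entropy of $Y$:
\begin{equation}\label{main}
\E[G]\le T\,H[Y].
\end{equation}
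They also showed that $\E[G]/T\to H[Y]$ as $\nu\to0$.

We know of two proofs of~\eqref{main}. The original one~\cite{TMZ} converts a
double binomial sum into a $q$-series. It bounds this series in two ways, by the
Euler-Maclaurin formula and by comparison with an integral, and then patches the
bounds together over several ranges of the parameters. Carmier~\cite{Carmier}
found a simpler proof, which also gives a finite horizon inequality. He compares
gain and mutual information one trade at a time. This leads to a two-variable
inequality between the binary entropy function and its first three derivatives,
which he settles by three nested monotonicity arguments involving the fourth
derivative.

The proof given here needs neither the $q$-series nor the single-trade
inequality. We replace the gain by a quantity that has the same mean and that
telescopes along every price trajectory. With
\begin{equation}\label{hC}
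h=\log\frac{1+\nu}{1-\nu},\qquad C=\frac{\sinh h}{h},
\end{equation}
the outcome is that, for $0<\nu<1$ and $0<P(Y=1)<1$,
\begin{equation}\label{twosided}
\frac{1}{C}\;T\,H[Y]\;<\;\E[G]\;<\;T\,H[Y].
\end{equation}
Since $C\to1$ as $\nu\to0$, this contains both~\eqref{main} and its asymptotic
sharpness.

Several ingredients are borrowed. The work extracted at each trade and the
random walk of the log-odds both appear in~\cite{TMZ}, and the relation between
the gain and the bid-ask spread is taken from~\cite{Carmier}. We rederive what
we use. The new steps are the identity~\eqref{key} and the
cancellation~\eqref{telescope} that it makes possible.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:info} relates the
gain to the information revealed. Section~\ref{sec:proof} completes the proof
of~\eqref{twosided}. Section~\ref{sec:more}, which is not needed for that proof,
recovers Carmier's inequality and the high temperature expansion of~\cite{TMZ}.
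Section~\ref{sec:disc} comments on the method.

\section{The binary Glosten-Milgrom model}\label{sec:model}

Let $P(Y=1)=p$ and $P(Y=0)=1-p$. We assume throughout that $0<p<1$ and
$0<\nu<1$.\footnote{If $p\in\{0,1\}$, or if $\nu=1$ (where $T=0$), every trade
takes place at the price $Y$, and both sides of~\eqref{main} vanish.}
Logarithms are natural, and $H[Y]=\eta(p)$, where
$\eta(u)=-u\log u-(1-u)\log(1-u)$.

At each time $t=1,2,\ldots$ one trader buys ($X_t=1$) or sells ($X_t=0$) a unit
of the asset. With probability $\nu$ he is informed ($U_t=1$), and then $X_t=Y$.
Otherwise he is a noise trader ($U_t=0$), and $X_t$ is a fair coin. The value
$Y$, the types $U_t$ and the coins are all independent. Given $Y$, the orders
are therefore independent, with
\begin{equation}\label{channel}
P(X_t=x\,|\,Y=y)=\frac{1-\nu}{2}+\nu\,\delta_{x,y}.
\end{equation}

The counterparty is a market maker who sees only the orders. She sells at the
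ask price $a_t$ and buys at the bid price $b_t$, where
\[
a_t=P(Y=1\,|\,X_{<t},X_t=1),\qquad b_t=P(Y=1\,|\,X_{<t},X_t=0).
\]
Thus trade $t$ takes place at the price $p_t=\E[Y|X_{\le t}]$, and her expected
profit from it is zero whatever the earlier orders $X_{<t}$ were. We put
$p_0=p$. The gain of the informed traders is
\[
G_t=\sum_{\tau=1}^{t}U_\tau\bigl[(1-a_\tau)Y+b_\tau(1-Y)\bigr],
\qquad G=\lim_{t\to\infty}G_t .
\]
The terms are non-negative, so $\E[G]=\lim_t\E[G_t]$ by monotone convergence.

Finally, $\sinh h=2\nu/(1-\nu^2)$, so the temperature~\eqref{T} can be written
as
\begin{equation}\label{TC}
T=\frac{1-\nu}{\nu}\,C .
\end{equation}

\section{Information and the gain of informed traders}\label{sec:info}

Let $\pi_t$ be the probability that the market maker assigns to the true value
after $t$ trades. That is, $\pi_t=p_t$ if $Y=1$ and $\pi_t=1-p_t$ if $Y=0$. In
particular $\E[-\log\pi_0]=H[Y]$. The information revealed by trade $t$ is
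\[
w_t=\log\frac{\pi_t}{\pi_{t-1}},
\]
which is negative when the order is misleading. (In the engine of~\cite{TMZ},
the work extracted at step $t$ is $Tw_t$.) We claim that
\begin{equation}\label{key}
\boxed{\ \E[G_t-G_{t-1}]=\frac{1-\nu}{\nu}\;\E[\sinh w_t].\ }
\end{equation}

To see this, fix the earlier orders $x_{<t}$ and express both sides through the
spread $a_t-b_t$. A noise trader loses on average
$\frac12(a_t-Y)+\frac12(Y-b_t)=\frac12(a_t-b_t)$. As the market maker breaks
even, the expected gain of the informed traders equals the expected loss of the
noise traders:
\begin{equation}\label{spread}
\E[G_t-G_{t-1}\,|\,x_{<t}]=\frac{1-\nu}{2}\,(a_t-b_t).
\end{equation}
Next let $P(x,y)$ be the law of $(X_t,Y)$ given $x_{<t}$. When $(X_t,Y)=(x,y)$
we have $e^{w_t}=P(y|x)/P(y)$. Hence, by~\eqref{channel},\footnote{The first
identity is an elementary instance of the Jarzynski-type equalities for feedback
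processes~\cite{SU}. The left side of the second is one plus the
$\chi^2$-information between $X_t$ and $Y$.}
\begin{align*}
\E[e^{-w_t}|\,x_{<t}]&=\sum_{x,y}P(x)P(y)=1,\\
\E[e^{w_t}|\,x_{<t}]&=\sum_{x,y}P(x|y)P(y|x)
 =(1-\nu)+\nu\,(a_t+1-b_t)=1+\nu\,(a_t-b_t).
\end{align*}
So $\E[\sinh w_t\,|\,x_{<t}]=\frac{\nu}{2}(a_t-b_t)$. Comparing
with~\eqref{spread} and averaging over $x_{<t}$ gives~\eqref{key}.

\section{Inequalities and asymptotics for the expected gain}

\subsection{The main inequality}\label{sec:proof}

We first record two simple facts.

\medskip
{\bf 1.} {\em The belief moves on a ladder.} By Bayes's rule
and~\eqref{channel}, an order multiplies the odds $\pi/(1-\pi)$ by $e^{h}$ if it
agrees with $Y$, and by $e^{-h}$ if it does not. Let $N_t$ be the number of
agreements minus the number of disagreements up to time $t$. Then
$\pi_t=\theta_{N_t}$, where
\[
\frac{\theta_n}{1-\theta_n}=e^{nh}\,\frac{\pi_0}{1-\pi_0}\qquad(n\in\mathbb Z).
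\]
The levels $\theta_n$ depend on $Y$ but not on the orders, and they increase
strictly to $1$. Put $k_n=\log(\theta_{n+1}/\theta_n)$. Since
$1<\theta_{n+1}/\theta_n=e^h(1-\theta_{n+1})/(1-\theta_n)<e^h$, we have
\[
0<k_n<h,\qquad \sum_{n\ge m}k_n=-\log\theta_m .
\]

{\bf 2.} {\em The function $\sinh$ lies between its tangent and its chord.} By
strict convexity on $[0,h]$,
\begin{equation}\label{chord}
k<\sinh k<Ck\qquad(0<k<h).
\end{equation}
The sums $R_m=\sum_{n\ge m}\sinh k_n$ therefore satisfy
\begin{equation}\label{R}
0<-\log\theta_m<R_m<-C\log\theta_m .
\end{equation}

\begin{Prop}
For $0<p<1$ and $0<\nu<1$ we have
\begin{equation}\label{exact}
\E[G]=\frac{1-\nu}{\nu}\;\E[R_0],
\end{equation}
and the inequalities~\eqref{twosided} hold.
\end{Prop}

\begin{proof}
A step from level $n$ to level $n+1$ has $w_t=k_n$, and a step from $n+1$ to $n$
has $w_t=-k_n$. Since $\sinh$ is odd, in both cases
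\begin{equation}\label{telescope}
\sinh w_t=R_{N_{t-1}}-R_{N_t}.
\end{equation}
Summing~\eqref{key} over time thus gives
\[
\E[G_t]=\frac{1-\nu}{\nu}\,\bigl(\E[R_0]-\E[R_{N_t}]\bigr).
\]
We drop the positive quantity $\E[R_{N_t}]$, let $t\to\infty$, and
use~\eqref{R} with $\theta_0=\pi_0$ and then~\eqref{TC}:
\[
\E[G]\;\le\;\frac{1-\nu}{\nu}\,\E[R_0]\;<\;\frac{1-\nu}{\nu}\,C\,H[Y]\;=\;T\,H[Y].
\]
This proves the main inequality~\eqref{main}, in strict form.

For the remaining claims, we check that the dropped term tends to zero.
By~\eqref{R}, and by conditioning on $X_{\le t}$,
\[
\E[R_{N_t}]\le C\,\E[-\log\pi_t]=C\,\E[\eta(p_t)].
\]
The steps of $N_t$ are independent and identically distributed with mean
$\nu>0$. So almost surely $N_t\to\infty$, whence $p_t\to Y$, and
$\E[\eta(p_t)]\to0$ by bounded convergence. This proves~\eqref{exact}. The lower
bound in~\eqref{R} now gives $\E[G]>\frac{1-\nu}{\nu}H[Y]=TH[Y]/C$.
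\end{proof}

\subsection{Two known refinements}\label{sec:more}

{\bf 1.} {\em Finite horizon.} Carmier's inequality~\cite{Carmier} is
\begin{equation}\label{finite}
\E[G_t]\le T\,I(Y,X_{\le t}),
\end{equation}
where $I$ is the mutual information. Here we keep his reduction to a single
trade, and show that~\eqref{chord} replaces his analysis of the derivatives of
$\eta$.

Fix $x_{<t}$, and put $r=\frac{1+\nu}{2}$ and
$z=P(X_t=1|x_{<t})=1-r+\nu p_{t-1}$, so that $1-r<z<r$. The mutual information
between $Y$ and $X_t$ given $x_{<t}$ is $J=\eta(z)-\eta(r)$. From
$a_t=rp_{t-1}/z$ and $b_t=(1-r)p_{t-1}/(1-z)$ we get
\[
\nu\,(a_t-b_t)=\frac{(z+r-1)(r-z)}{z(1-z)}=\frac{z(1-z)-r(1-r)}{z(1-z)} .
\]
This expression and $J$ are unchanged by $z\mapsto1-z$, so we may assume
$z\ge\frac12$. For $z<u<r$, the number $k=\log\frac{u}{1-u}=-\eta'(u)$ lies in
$(0,h)$, and $\sinh k=\frac{2u-1}{2u(1-u)}$. Using~\eqref{chord} and then
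$u(1-u)\le z(1-z)$, we find
\[
CJ=C\int_z^r\log\frac{u}{1-u}\,du\;\ge\int_z^r\frac{2u-1}{2u(1-u)}\,du
\;\ge\int_z^r\frac{2u-1}{2z(1-z)}\,du=\frac{\nu}{2}\,(a_t-b_t).
\]
By~\eqref{TC} and~\eqref{spread}, this says that
$\E[G_t-G_{t-1}|x_{<t}]\le TJ$. Averaging over $x_{<t}$ and summing over time
gives~\eqref{finite}, by the chain rule for mutual information.

\medskip
{\bf 2.} {\em High temperature.} Eq.~\eqref{exact} is a rearrangement of the
series for $\E[G]$ found in~\cite{TMZ}, and so it leads to the same expansion.
Let $q=e^{-h}$, so that $\frac{1-\nu}{\nu}=\frac{2q}{1-q}$ and
$T=\frac{1+q}{h}$. Write $1-\theta_n=f(nh)$, where
$f(s)=\bigl(1+e^s\pi_0/(1-\pi_0)\bigr)^{-1}$. The definition of the levels gives
\[
e^{k_n}=1+(q^{-1}-1)(1-\theta_{n+1}),\qquad e^{-k_n}=1-(1-q)(1-\theta_n),
\]
and hence $\frac{1-\nu}{\nu}\sinh k_n=f(nh+h)+qf(nh)$. As $\nu=\tanh\frac h2$
and $\E[f(0)]=2v$ with $v=p(1-p)$, Eq.~\eqref{exact} becomes
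\[
\frac{\E[G]}{T}=h\,\E\Bigl[\frac{f(0)}{2}+\sum_{n\ge1}f(nh)\Bigr]-v\,h\tanh\frac h2 .
\]
From here we proceed as in~\cite{TMZ}. The function $f$ and all its derivatives
decay exponentially, and $\int_0^\infty f=-\log\pi_0$. For fixed $p$ and
$h\to0$, the Euler-Maclaurin formula therefore gives the asymptotic series
\[
\frac{\E[G]}{T}\sim H[Y]-v\,h\tanh\frac h2
-\sum_{j\ge1}\frac{B_{2j}}{(2j)!}\,\E\bigl[f^{(2j-1)}(0)\bigr]\,h^{2j},
\]
where the $B_{2j}$ are the Bernoulli numbers. From $f'=-f(1-f)$ we get
$f'(0)=-v$ and $f'''(0)=-v(1-6v)$. The series thus begins with
$H[Y]-\frac{5v}{12}h^2+\frac{v(29+6v)}{720}h^4$, in agreement with~\cite{TMZ}.

\section{Discussion}\label{sec:disc}

The proof explains why a temperature that was defined from the statistics of the
orders also controls the gain. The expected work of the engine and the expected
gain of the traders are sums over the same ladder:
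\[
T\,H[Y]=\frac{1-\nu}{\nu}\,\E\sum_{n\ge0}Ck_n,\qquad
\E[G]=\frac{1-\nu}{\nu}\,\E\sum_{n\ge0}\sinh k_n .
\]
A rung that carries information $k$ contributes $\frac{1-\nu}{\nu}\sinh k$ to
the second sum. The gain per unit of information increases with $k$, and no rung
carries more than the log-likelihood ratio $h$ of a single order. The
temperature $T$ is this rate evaluated at $k=h$. When $\nu\to0$ all the rungs
are short, $\sinh$ is nearly linear on them, and the ratio of the two sums tends
to one.

The cancellation~\eqref{telescope} is what lets us avoid the misleading orders,
for which $w_t<0$ and the inequality $\sinh w_t\le Cw_t$ fails. It is a case of
the familiar fact that an antisymmetric function on the edges of a tree is a
gradient. It relies on a sale exactly undoing a purchase, which holds here
because the asset is binary, the noise is symmetric and $\nu$ is constant. We
have not addressed markets in which the beliefs are not confined to such a
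ladder.

\end{document}
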